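# How to Price Fresh Data Without Commitment: A Sharp Threshold for the Coase Conjecture under Log-Concave Marginal Age Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that sells data updates competes with its own next update. We study this competition in a finite-horizon fresh data market where the source cannot commit to future updates. There is one price-taking destination with an increasing convex age of information (AoI) cost $f$. Each update costs $c$ and sells at its market-clearing price. When $f'$ is log-concave, all pure-strategy subgame-perfect equilibria give the same profit and, after the first update, follow one explicit schedule. As $c\to0$, this profit vanishes, as Coase conjectured for durable goods, if and only if
$$\int_0^1\frac{f(x)}{f(2x)-2f(x)}\,dx=\infty .$$
Otherwise it stays bounded away from zero. We also treat all twice continuously differentiable costs with $f'(0)>0$. If $f$ never exceeds the exponential cost that matches it to second order at zero, the profit is asymptotic to an explicit multiple of $c^{1/4}$. If $f$ exceeds it somewhere, then on long horizons every Markov equilibrium keeps a profit bounded away from zero.

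## I. Introduction

### A. Motivation

Data can be reproduced almost for free, and a buyer keeps what it has bought. Coase [3] argued that a monopolist selling a durable good has no market power, because buyers expect its next offer and wait. Fresh data seems to escape this argument. Traffic maps and stock quotes go stale, so the buyer has to come back.

Zhang, Arafa, Huang, and Poor [1] introduced the fresh data market, with staleness measured by the AoI. They showed that the best time-dependent pricing scheme on a horizon $[0,T]$ sells one update, at time $T/2$. This scheme collects at least half of the destination's no-update AoI cost.

The scheme rests on a promise that the source would like to break. Take a linear AoI cost and cheap updates. After selling at $T/2$ for $T^2/4$, the source can earn another $T^2/16$ by selling at $3T/4$. A destination that foresees this pays only $T^2/8$ for the first update. The same temptation then returns at $7T/8$, and so on.

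**Question 1.** *Does a source of fresh data keep its market power when it cannot commit to future updates?*

### B. Solution Approach and Contributions

We keep the time-dependent pricing model of [1], with a constant cost $c$ per update, and let the source reoptimize after every update. We consider pure strategies throughout.

Two difficulties arise. First, each price depends on the source's own next decision, so the problem is a game among the source's successive selves. Second, equilibrium strategies are discontinuous and may depend on the whole history, so first-order conditions do not describe them. We instead build the equilibrium backward from the deadline. Each interarrival time is extended until the source is just tempted to insert another update. Market power then depends on how fast these times grow.

**Question 2.** *Which property of the AoI cost decides whether market power survives as updates become cheap?*

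Our results are as follows.

- *Equilibrium Characterization.* For log-concave $f'$, all equilibria have the same profit and follow one schedule after the first update (Theorem 1).
- *A Sharp Threshold.* In this class, the profit vanishes as $c\to0$ exactly when the integral in the abstract diverges (Theorem 2). It vanishes for $x$, $x+x^2$, and $e^x-1$. It survives for $x+x^{3/2}$ and for every power $x^\kappa$ with $\kappa>1$.
- *Smooth AoI Costs.* For $f\in C^2$ with $f'(0)>0$, we drop log-concavity. Apart from a borderline case, either every equilibrium earns an explicit multiple of $c^{1/4}$ asymptotically, or every Markov equilibrium keeps a nonvanishing profit (Theorem 3).
- *Comparison of Pricing Schemes.* With commitment, quantity-based pricing earns less than twice as much as time-dependent pricing [1]. Without commitment, the advantage of conditioning prices on the destination's own purchases is unbounded, already for linear $f$ (Section VI).

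Section II reviews earlier work and Section III sets up the game. Section IV solves it, and Section V takes the limit $c\to0$. Sections VI and VII give properties and numerical values, and Section VIII concludes.

## II. Related Work

The fresh data market of [1] was extended in [2] to general increasing AoI costs, discounting, and subscriptions. Other studies consider paying users to sample [4], procuring updates from sources with private costs [5], and subscriptions in gossip networks [6]. These works do not study a seller that reoptimizes against a forward-looking buyer.

Coase's conjecture was formalized by Stokey [7], Bulow [8], and Gul *et al.* [9]. It can fail in history-dependent equilibria [10], with individually pivotal buyers [11], and with small capacity costs [12]. Liu *et al.* [13] apply Coase's reasoning to a data seller that is tempted to serve additional customers. In our model there is no new customer to reach. The temptation comes from a new update, which is a substitute for the previous one.

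The closest work concerns product upgrades. Waldman [14] and Sankaranarayanan [15] identified the temptation to release new versions in two-period models. Fishman and Rob [16] studied stationary product introductions to identical consumers over an infinite horizon. The idea that a release is priced by the expected wait for its successor is present there, as is the remedy of discounts for repeat buyers. Anton and Biglaiser [17] found a wide range of equilibrium profits in an infinite-horizon upgrade market. To our knowledge, the equilibrium schedule, the integral threshold, and the asymptotic profit formula below are new.

## III. System Model

### A. System Overview

*1) Updates and AoI.* One source serves one destination on $[0,T]$, and the AoI starts at zero. Updates are offered at times $0<S_1<\dots<S_K<T$. An update can be bought only when it is offered, and buying it resets the AoI. The interarrival times are $x_k=S_k-S_{k-1}$, where $S_0=0$ and $S_{K+1}=T$.

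*2) Costs.* Each update costs the source $c>0$. The AoI cost $f:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $f(0)=0$. Let $F(x)=\int_0^xf$. The aggregate AoI cost is $\sum_kF(x_k)$. An update between intervals of lengths $a$ and $b$ saves
$$D(a,b)=F(a+b)-F(a)-F(b)=\int_0^a[f(u+b)-f(u)]\,du .$$
This is the differential aggregate AoI cost of [1]. It is symmetric and convex in each argument, and it increases strictly in each argument when the other is positive. Also $D(a,0)=0$ and $D(a,b)\le af(a+b)$.

We say that $f'$ is *log-concave* if it exists on $(0,\infty)$ and $\log f'$ is concave there. This holds for the linear, power, and exponential costs used in [1].

*3) Prices.* The destination is a price taker: it treats future offers as independent of its own purchases. Each update sells at its *market-clearing price*, the highest price at which buying it and all later updates is optimal. One may view the destination as representing many identical anonymous users who are all served. Selling an update to only some of them is outside the model.

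**Lemma 1** (cf. [1, Lemma 1]). *The market-clearing price of update $k$ is $D(x_k,x_{k+1})$.*

*Proof.* At a higher price, the destination gains by skipping update $k$. Conversely, skipping a run of updates $i,\dots,j$ raises the AoI cost by
$$\sum_{l=i}^jD(x_i+\dots+x_l,\,x_{l+1})\ge\sum_{l=i}^jD(x_l,x_{l+1}).$$
Separate runs contribute additively, so buying everything is optimal at these prices. ∎

With commitment, the source earns $\max\{0,D(T/2,T/2)-c\}$ [1, Theorem 2 and Proposition 1].

### B. The Game Without Commitment

It is convenient to count time backward from the deadline. A *history* $h$ is a finite, strictly decreasing list of positive numbers. It starts with $T$ and records the time remaining at each past update. Its last entry $L$ is its *state*.

A strategy $\sigma$ chooses the state $\sigma(h)\in[0,L)$ of the next update, where $0$ means stopping. The resulting *gap* is $g(h)=L-\sigma(h)$. We require play to stop after finitely many updates from every history. This loses nothing, since revenue is at most $Tf(T)$ and every update costs $c$.

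Let $V(h)$ be the profit from the updates that follow $h$ under $\sigma$. The destination anticipates $\sigma$. By Lemma 1, choosing $y$ at $h$ therefore yields
$$Q_h(y)=D\big(L-y,\,g(h,y)\big)-c+V(h,y)\quad(0<y<L),\qquad Q_h(0)=0 .$$

The strategy is a (subgame-perfect) *equilibrium* if $\sigma(h)$ maximizes $Q_h$ at every history. Then $V(h)=\max Q_h\ge0$, and the *profit* $\Pi$ is the value of $V$ at the initial history. Nothing is paid or learned between updates, so an optimal choice stays optimal until it is carried out. An equilibrium is *Markov* if $\sigma(h)$ depends only on the state.

Existence follows from a standard tie-breaking argument (compare [18]).

**Proposition 1.** *A Markov equilibrium exists for all $f$, $T$, and $c$.*

*Proof.* Fix $\tau>0$ with $D(2\tau,T)<c$, and write $Q(L,y)$ for $Q_h(y)$. By induction on $n$, we define $\sigma$ on states $L\le n\tau$ so that $\sigma(L)$ is the smallest maximizer of $Q(L,\cdot)$, $V$ is continuous, and $g$ is upper semicontinuous. For $n=1$, take $\sigma=0$.

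Given step $n$, the function $Q$ is jointly upper semicontinuous for $y\in[0,n\tau]$. This includes $y=0$, because $Q(L,y)\to-c$ as $y\downarrow0$. For $L\in(n\tau,(n+1)\tau]$, let $\sigma(L)$ be the smallest maximizer over $[0,n\tau]$. If $\max\{0,L-2\tau\}<y<L$, then
$$Q(L,y)<V(y)=Q(y,\sigma(y))\le Q(L,\sigma(y)).$$
Hence $\sigma(L)$ is a maximizer over all of $[0,L)$, and it is either $0$ or at most $L-2\tau$. In particular, play is finite.

Finally, suppose $L_i\to L$ and $\sigma(L_i)\to y$. Then
$$V(L)=\lim Q(L_i,\sigma(L))\le\liminf V(L_i)\le\limsup V(L_i)\le Q(L,y)\le V(L).$$
So $V$ is continuous and $\sigma(L)\le y$, which makes $g$ upper semicontinuous. ∎

## IV. Time-Dependent Pricing Without Commitment

### A. Source's Gain from an Extra Update

Consider consecutive gaps $a+b$ and $z$. Splitting the first into $a$ followed by $b$ changes the source's future revenue by
$$G(a,b,z)=D(a,b)+D(b,z)-D(a+b,z).$$
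The split would also have lowered the price of the preceding update. That price has already been paid, so the source ignores it. Expanding $D$ gives
$$G(a,b,z)=2D(a,b)-D(a,b+z)=\int_0^a\psi(u)\,du,\tag{1}$$
where $\psi(u)=2f(u+b)-f(u)-f(u+b+z)$.

**Lemma 2.**

(a) *$G$ is nonincreasing in $z$, and $G(a,b,z)\le0$ if $b\le z$.*

(b) *$G(x-b,b,z)$ is strictly increasing in $b\in[0,x/2]$.*

(c) *If $f'$ is log-concave and $G(a,b,z)>0$, then $G(a',b,z)>G(a,b,z)$ for all $a'>a$.*

*Proof.* Part (a) follows from (1) and $D(a,2b)\ge2D(a,b)$. For (b), the derivative of $D(x-b,b)$ is $f(x-b)-f(b)$, and $D(b,z)$ is nondecreasing in $b$. For (c), note that $b>0$ and
$$\frac{\psi(u)}{f'(u+b)}=\int_0^b\frac{f'(u+s)}{f'(u+b)}\,ds-\int_b^{b+z}\frac{f'(u+s)}{f'(u+b)}\,ds .$$
By log-concavity, this is nondecreasing in $u$. Since $\psi$ is positive somewhere in $[0,a]$, it is positive on $[a,\infty)$. ∎

Define the largest gain from splitting a gap $x$, and the first length at which this gain covers the cost:
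$$H(x,z)=\max_{0\le b\le x}G(x-b,b,z),\qquad\Phi(z)=\inf\{x:H(x,z)\ge c\}.$$
The function $H$ is continuous and vanishes for $x\le z$. Hence $\Phi(z)>z$, and $H(\Phi(z),z)=c$ when $\Phi(z)$ is finite.

The *ladder* is the sequence
$$z_0=y_0=0,\qquad z_{k+1}=\Phi(z_k),\qquad y_{k+1}=y_k+z_{k+1},$$
stopped if a term is infinite. The blocks $B_k=(y_k,y_{k+1}]$ partition the positive reals.

### B. Source's Equilibrium Update Policy

Let $q_k(L)$ be the profit from state $L$ of updating at the states $y_k,\dots,y_1$:
$$q_0=0,\qquad q_k(L)=D(L-y_k,z_k)-c+q_{k-1}(y_k).$$
Adding an earlier update at state $y_k+b$ gives the profit
$$\begin{aligned}R_k(L,b)&=D(L-y_k-b,\,b)-c+q_k(y_k+b)\\&=q_k(L)+G(L-y_k-b,\,b,\,z_k)-c .\end{aligned}\tag{2}$$
In particular, $R_k(L,z_{k+1})=q_{k+1}(L)$. For $L>y_k$, our candidate for the equilibrium profit is
$$v_0=0,\qquad v_k(L)=\max_{z_{k-1}\le b\le z_k}R_{k-1}(L,b)\ \ge\ q_k(L).\tag{3}$$
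By Lemma 2(b), any maximizer $b<z_k$ in (3) satisfies
$$L-y_{k-1}-b\le b,\quad\text{and hence}\quad L<y_k+z_k .\tag{4}$$
Consequently,
$$v_k(L)=q_k(L)\quad\text{for }L\ge y_k+z_k .\tag{5}$$

**Theorem 1** (Equilibrium Structure). *Let $f'$ be log-concave and $T\in B_k$. Every equilibrium has the following properties.*

1. *Its profit is $v_k(T)$, and all its interarrival times are at most $z_{k+1}$.*
2. *It has $K=k$ updates, except that $K=k+1$ may occur when $T=y_{k+1}$. The updates after the first take place at times $T-y_{K-1},\dots,T-y_1$.*
3. *If $y_k+z_k\le T<y_{k+1}$, its first interarrival time is $T-y_k$.*

We derive this from a lemma that does not assume log-concavity. The lemma will be used again in Section V-B.

**Lemma 3.** *Let $\Lambda\le T$ and $\delta\in(0,\infty]$. Assume that*
$$q_j(L)<v_k(L)\quad\text{whenever }L\in B_k,\ L\le\Lambda,\ j<k,\ y_{j+1}\ge L-\delta .\tag{6}$$
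*Consider an equilibrium with $g(h)\le\delta$ at all histories with state at most $\Lambda$. If $h$ has state $L\in B_k$ with $L\le\Lambda$, then $V(h)=v_k(L)\ge q_j(L)$ for all $j\le k$, and $h$ has one of three types:*

(I) *$\sigma(h)=y_k$ and $V(h)=q_k(L)$.*

(II) *$L<y_k+z_k$ and $\sigma(h)=y_{k-1}+b$, where $z_{k-1}<b<z_k$, $g(h)\le b$, and $V(h)=R_{k-1}(L,b)$.*

(III) *$L=y_{k+1}$ and $\sigma(h)>y_k$.*

*Moreover, if $\sigma(h)>0$, the successor $(h,\sigma(h))$ has type I.*

*Proof.* We use induction on $k$. Assume the claims for all histories in lower blocks.

*Step 1: A lower bound.* Let $j<k$ and $z_j<b<z_{j+1}$. Any history with state $y_j+b$ must have type I, so $Q_h(y_j+b)=R_j(L,b)$. Taking suprema over $b$, and using $V\ge0$, gives
$$V(h)\ge v_j(L)\ge q_j(L)\quad\text{for all }j\le k.\tag{7}$$

It follows that $h$ never chooses a successor of type II. Indeed, suppose $(h,y)$ has type II with parameter $b$, where $y\in B_j$ and $j\le k$. Then
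$$Q_h(y)=R_{j-1}(L,b)+G\big(L-y,\,g(h,y),\,b\big)-c\le v_j(L)-c$$
by Lemma 2(a). This is less than $V(h)$.

*Step 2: The case $y:=\sigma(h)\le y_k$.* If $k=0$, then $h$ has type I and there is nothing more to prove. Let $k\ge1$. If $y=0$, then $L\le\delta$, and (6) with $j=0$ gives $V(h)=0<v_k(L)$, contradicting (7). So $y\in B_j$ for some $j<k$, and $y_{j+1}\ge y\ge L-\delta$.

Suppose $(h,y)$ had type III. Then $y=y_{j+1}$, $g(h,y)<z_{j+1}$, and $V(h,y)=q_j(y_{j+1})$ by (5). This gives $V(h)<q_{j+1}(L)$, contradicting (7).

Hence $(h,y)$ has type I, and $V(h)=R_j(L,b)$ with $b=y-y_j$. By (2), (7), and Lemma 2(a), we have $b>z_j$. Thus $V(h)\le v_{j+1}(L)$. If $j+1<k$, then (5) and (6) give
$$v_{j+1}(L)=q_{j+1}(L)<v_k(L),$$
again contradicting (7). So $j=k-1$, $V(h)=v_k(L)$, and $b$ is a maximizer in (3). If $b=z_k$, then $h$ has type I. Otherwise it has type II, by (4).

*Step 3: The case $\sigma(h)>y_k$.* Follow the play from $h$. Let $h'$ be the last history along it with $\sigma(h')>y_k$, and let $L'\le L$ be its state. Write $\sigma(h')=y_k+b$.

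The successor of $h'$ has type I or II by Step 2, and Step 1 excludes type II. So $V(h')=R_k(L',b)$. By (2) and (7),
$$G(L'-y_k-b,\,b,\,z_k)\ge c .$$
Since $L'-y_k\le z_{k+1}=\Phi(z_k)$, this forces $L'=y_{k+1}$ and equality. Therefore $h'=h$, this history has type III, and $V(h)=q_k(L)=v_k(L)$. ∎

*Proof of Theorem 1.* Let $L\in B_n$ and $i<n$. Choose $b$ with $G(z_{i+1}-b,b,z_i)=c$. Then $z_i<b<z_{i+1}$. Since $L>y_{i+1}$, Lemma 2(c) and (2) give
$$v_{i+1}(L)\ge R_i(L,b)>q_i(L).\tag{8}$$
Chaining these inequalities with (5) proves (6) for $\delta=\infty$. Now apply Lemma 3 with $\Lambda=T$. The initial history has one of the three types, and every later history on the path has type I. This gives all three claims. ∎

## V. Market Power with Cheap Updates

### A. Log-Concave Marginal AoI Cost

Define
$$I(f)=\int_0^1\frac{f(x)}{f(2x)-2f(x)}\,dx,$$
where the integrand is $+\infty$ if the denominator vanishes. The denominator is nonnegative and nondecreasing, so convergence depends only on $f$ near zero.

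**Theorem 2** (Threshold for the Coase Conjecture). *Fix any $T>0$.*

(a) *Let $f'$ be log-concave and $I(f)=\infty$. As $c\to0$, the profit, the total payment, and the aggregate AoI cost tend to zero, uniformly over all equilibria.*

(b) *Let $f'$ be log-concave on some interval $(0,\bar x]$ and $I(f)<\infty$. There is $\pi>0$, depending only on $f$ and $T$, such that $\Pi\ge\pi-c$ for every $c$ and every equilibrium.*

In case (a), the destination receives the entire surplus in the limit. In case (b), the source keeps a positive fraction of its commitment profit.

The proof uses the *doubling time* $\zeta(x)$, the extra age that doubles the AoI cost:
$$f(x+\zeta(x))=2f(x).$$
Convexity gives $0<\zeta(x)\le x$. We will see that, when updates are nearly free, a gap $x$ is credible only if the next gap is at least about $\zeta(x)$. The question is whether all the successive gaps fit into a finite horizon.

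**Lemma 4.** *Let $f'$ be log-concave.*

(a) *If $z\ge\zeta(x)$, then $\Phi(z)>x$. If $z<\zeta(x)$, then $H(x,z)>0$.*

(b) *Let $\xi_0>0$ and $\xi_{n+1}=\zeta(\xi_n)$. Then $\sum_n\xi_n<\infty$ if and only if $I(f)<\infty$.*

*Proof.* By log-concavity, $f(x)/f'(x)=\int_0^xf'(x-u)/f'(x)\,du$ is nondecreasing. Comparing its values at $x$ and $x+\zeta(x)$ gives $f'(x+\zeta(x))\le2f'(x)$. Hence
$$\zeta'(x)=\frac{2f'(x)}{f'(x+\zeta(x))}-1\in[0,1].\tag{9}$$
So both $\zeta$ and $m(x):=x-\zeta(x)$ are nondecreasing.

(a) Let $z\ge\zeta(x)$. For $u+b\le x$, we have $\psi(u)\le2f(u+b)-f(u+b+z)\le0$. Thus $H(\cdot,z)=0$ on $[0,x]$, and $\Phi(z)>x$. If instead $z<\zeta(x)$, then as $a\downarrow0$,
$$G(a,x-a,z)/a\to2f(x)-f(x+z)>0 .$$

(b) We compare both quantities with the integral of $x/m(x)$ near zero.

Put $\eta(x)=(f(2x)-2f(x))/f(x)$. Comparing the slopes of $f$ on $[x,x+\zeta]$ and $[x+\zeta,2x]$ gives $\eta\ge m/\zeta\ge m/x$.

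For a reverse bound, suppose $m(x)\le x/10$, and let $\lambda=f'(2x)/f'(x)\ge1$. Log-concavity and Jensen's inequality give
$$xf'(x)\ge f(x)=\int_0^\zeta f'(x+u)\,du\ge f'(x)\int_0^\zeta\lambda^{u/x}du\ge\zeta f'(x)\lambda^{\zeta/(2x)} .$$
So $\lambda^{0.45}\le10/9$, which implies $\lambda<4/3$. Using (9) and $f(x)\ge\zeta f'(x)$, we obtain
$$m'(x)\le\frac12\quad\text{and}\quad\eta(x)\le\frac{m(x)f'(2x)}{f(x)}\le\frac{2m(x)}x\qquad\text{if }m(x)\le\frac x{10}.\tag{10}$$
Therefore $1/\eta\le x/m\le10+2/\eta$ for all $x>0$. So $I(f)$ is finite exactly when $x/m(x)$ is integrable near zero.

If $m(\hat x)=0$ for some $\hat x>0$, then $m=0$ on $(0,\hat x]$ and $\xi_n\ge\min\{\xi_0,\hat x\}$ for all $n$. Both the integral and the series diverge.

Otherwise $\xi_n\downarrow0$, and it suffices to show that
$$\frac{\xi_n}2\le\int_{\xi_{n+1}}^{\xi_n}\frac{x}{m(x)}\,dx\le22\,\xi_n .$$
The interval has length $m(\xi_n)$, and $m\le m(\xi_n)$ on it. This gives the lower bound.

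For the upper bound, fix $x$ in the interval. Let $u$ be the first point of $[x,\xi_n]$ with $m(u)\ge u/10$, or $u=\xi_n$ if there is none. By (10), $m'\le1/2$ on $[x,u)$. Also $u-x\le m(u)$, because $x\ge\zeta(\xi_n)\ge\zeta(u)$. Hence
$$m(x)\ge m(u)/2\ge\min\{x/20,\ m(\xi_n)/2\}.$$
The integral is thus at most $20m(\xi_n)+2\xi_n\le22\xi_n$. ∎

*Proof of Theorem 2.* (a) Fix $s_0>0$. By Lemma 4(b), the iterates of $\zeta$ starting from $s_0$ have infinite sum. By continuity, there are $N$ and $\theta\in(0,1)$ such that the numbers $s_{n+1}=\theta\zeta(s_n)$, $0\le n<N$, satisfy $s_1+\dots+s_N>T$. Put $s_{N+1}=0$.

By Lemma 4(a), $H(s_n,s_{n+1})>0$ for $0\le n\le N$. Let $c$ be smaller than all these values. Since $H$ is nonincreasing in $z$,
$$z\le s_{n+1}\quad\Longrightarrow\quad\Phi(z)\le s_n .$$
So the increasing sequence $(z_i)$ must visit every interval $(s_{n+1},s_n]$ before it exceeds $s_0$. Thus $z_{k+1}>s_0$ implies $y_k>T$.

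For the block $B_k$ containing $T$, we therefore have $z_{k+1}\le s_0$. By Theorem 1, every equilibrium interarrival time is at most $s_0$. The payment, and hence the profit, is at most $Tf(2s_0)$. The aggregate AoI cost is at most $Tf(s_0)$. Since $s_0$ was arbitrary, (a) follows.

(b) Let $\tilde f$ agree with $f$ on $[0,\bar x]$ and continue linearly with slope $f'(\bar x)$. Then $\tilde f'$ is log-concave and $I(\tilde f)<\infty$. Take $\zeta$ and the ladder to be those of $\tilde f$. By Lemma 4(b), after dropping initial terms, there is a sequence $\xi_{n+1}=\zeta(\xi_n)$ whose sum $\Xi=\sum_{n\ge0}\xi_n$ satisfies
$$\Xi+\xi_0<\min\{T,\bar x\}.$$
This sequence does not depend on $c$.

By Lemma 4(a), $z_i\ge\xi_{n+1}$ implies $z_{i+1}>\xi_n$. So each interval $[\xi_{n+1},\xi_n)$ contains at most one $z_i$. Since $z_1>0$, there is a last index $k$ with $z_k<\xi_0$, and it satisfies $y_k\le\Xi$.

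Let $z_k<b<\xi_0$, and suppose the source places its first update at state $y_k+b<\bar x$. The continuation is an equilibrium of the game with horizon $y_k+b$, in which $f$ and $\tilde f$ coincide. By Theorem 1(3), the next gap is $b$. This choice therefore earns at least $D(T-y_k-b,b)-c$. Letting $b\uparrow\xi_0$ gives
$$\Pi\ge D(T-\Xi-\xi_0,\ \xi_0)-c .\tag{11}$$
∎

**Example 1.** For $f(x)=x^\kappa$ with $\kappa>1$, the integrand of $I(f)$ is the constant $1/(2^\kappa-2)$, so market power survives. At $\kappa=1$ it vanishes. For $\kappa=2$, we have $\zeta(x)=(\sqrt2-1)x$. Taking $\xi_0=0.15\,T$ in (11) gives $\Pi\ge T^3/16-c$, against $T^3/4-c$ with commitment.

**Example 2.** For $f(x)=x+x^{1+\alpha}$ with $0<\alpha\le1$, the derivative is concave, hence log-concave. The integrand has order $x^{-\alpha}$, so market power survives exactly when $\alpha<1$. Strict convexity is thus not sufficient, and $f'(0)=0$ is not necessary.

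### B. Smooth AoI Cost

Now let $f\in C^2[0,\infty)$ with $f'(0)>0$. Without log-concavity, the source may prefer to skip many rungs of the ladder and sell to a destination whose data has become very stale. Set
$$\gamma=\frac{f''(0)}{f'(0)},\qquad w(y)=2\Big(\int_0^ye^{2\gamma u}du\Big)^{1/2},$$
$$\Psi(y,L)=f'(0)\int_y^Lw(u)\,du-w(y)f(L-y).$$
Up to a common factor, the first term of $\Psi$ is the revenue from following the ladder from $L$ to $y$. The second is the revenue from waiting until $y$.

**Theorem 3** (Smooth AoI Costs). *Let $f\in C^2[0,\infty)$ with $f'(0)>0$.*

(a) *If $\Psi(y,L)>0$ for all $0<y<L\le T$, then uniformly over all equilibria, as $c\to0$,*
$$\Pi=(1+o(1))\,c^{1/4}f'(0)^{3/4}\int_0^Tw(u)\,du .$$

(b) *If $\Psi(y,L)<0$ for some $0<y<L\le T$, then there is $\pi>0$ such that every Markov equilibrium has $\Pi\ge\pi$ for all small $c$.*

Dividing $f$ and $c$ by $f'(0)$, we may assume $f'(0)=1$. Put $\varepsilon=c^{1/4}$. All error terms below are uniform as $\varepsilon\to0$.

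**Lemma 5.** *For $L\in B_k$ with $L\le T$, and for $j\le k$,*
$$v_k(L)=\varepsilon\int_0^Lw+o(\varepsilon),\qquad v_k(L)-q_j(L)=\varepsilon\,\Psi(y_j,L)+o(\varepsilon).\tag{12}$$
*Moreover, there is $\delta>0$ such that (6) holds with $\Lambda=T$ for all small $c$.*

*Proof.* *Step 1: One rung.* Let $M=w(T)+1$ and $A=\gamma M^2+3$. Take $0\le z\le M\varepsilon$ and $b=z+\beta$ with $0\le\beta\le A\varepsilon^2$. Taylor's theorem gives
$$\psi(u)=\beta f'(u)-z^2f''(u)+o(\varepsilon^2),\qquad0\le u\le T.\tag{13}$$
For $a\le A\varepsilon^2$, it follows that $G(a,z+\beta,z)=a(\beta-\gamma z^2)+o(\varepsilon^4)$. By Lemma 2(a), values $b<z$ can be ignored in the definition of $H$. So for $0\le s\le A\varepsilon^2$,
$$H(z+s,z)=\max_{0\le\beta\le s}(s-\beta)(\beta-\gamma z^2)+o(\varepsilon^4)=\tfrac14(s-\gamma z^2)_+^2+o(\varepsilon^4).$$
This exceeds $c=\varepsilon^4$ at $s=A\varepsilon^2$. Hence
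$$\Phi(z)-z=\gamma z^2+2\varepsilon^2+o(\varepsilon^2),\tag{14}$$
and any maximizer $b=z+\beta$ in $H(\Phi(z),z)$ satisfies
$$\beta=\gamma z^2+\varepsilon^2+o(\varepsilon^2).\tag{15}$$

*Step 2: The whole ladder.* Let $n$ be the largest index such that $y_i\le T$ and $z_i\le M\varepsilon$ for all $i\le n$. Put $Z_i=z_i^2/\varepsilon^2$ and $t_i=y_i-z_i/2$. Multiplying (14) by $z_{i+1}+z_i=2(t_{i+1}-t_i)$ gives
$$Z_{i+1}-Z_i=(t_{i+1}-t_i)\big(2\gamma Z_i+4+o(1)\big),\qquad i\le n .$$
This is an Euler scheme with mesh $O(\varepsilon)$ for $Z'=2\gamma Z+4$, $Z(0)=0$, whose solution is $w^2$. The discrete Gronwall inequality gives $Z_i=w(t_i)^2+o(1)$, and therefore
$$z_i=\varepsilon\,w(y_i)+o(\varepsilon),\qquad i\le n+1 .\tag{16}$$
If $y_{n+1}\le T$, then (16) gives $z_{n+1}<M\varepsilon$, contradicting the choice of $n$. So $y_{n+1}>T$. By (14), $z_i\ge i\varepsilon^2$, and hence $nc=O(\varepsilon^3)$.

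*Step 3: Profits.* We have $D(a,z)=zf(a)+O(z^2)$ and $D(z_{i+1},z_i)=z_{i+1}z_i(1+O(\varepsilon))$. By (16) and a Riemann sum,
$$\begin{aligned}q_j(L)&=D(L-y_j,z_j)+\sum_{i=1}^{j-1}D(z_{i+1},z_i)-jc\\&=\varepsilon\,w(y_j)f(L-y_j)+\varepsilon\int_0^{y_j}w+o(\varepsilon).\end{aligned}$$
For $L\in B_k$ with $k\ge1$, we have $L-y_{k-1}=O(\varepsilon)$, so (2) gives $v_k(L)=q_{k-1}(L)+O(\varepsilon^2)$. This proves (12). For $k=0$, it holds because $L=O(\varepsilon^2)$.

*Step 4: Nearby rungs.* Choose $\delta\in(0,T/2]$ with $M^2|f''(u)-\gamma|\le1/2$ on $[0,2\delta]$. For $i\le n$, let $b$ attain $H(z_{i+1},z_i)=c$. By (13), (15), and $f'\ge1$,
$$\psi(u)\ge\varepsilon^2/2+o(\varepsilon^2)>0\quad\text{on }[0,2\delta].$$
So $G(\cdot,b,z_i)$ is strictly increasing on $[0,2\delta]$. For small $c$, this gives (8) whenever $y_{i+1}<L\le y_{i+1}+\delta$. Chaining over $i=j,\dots,k-1$ with (5) proves (6). ∎

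*Proof of Theorem 3.* Let $\delta$ be as in Lemma 5.

(a) Since $\Psi(0,L)>0$, the function $\Psi$ has a positive minimum on the compact set $\{0\le y\le L-\delta,\ L\le T\}$. For small $c$, (12) then gives $q_j(L)<v_k(L)$ whenever $y_{j+1}<L-\delta$. Lemma 5 covers the other indices $j<k$. So (6) holds with $\infty$ in place of $\delta$. Lemma 3 gives $\Pi=v_k(T)$ for $T\in B_k$, and (12) gives the formula.

(b) By continuity, $\Psi(\bar y,\Lambda)<0$ for some $0<\bar y<\Lambda<T$. Let $\Lambda\in B_k$, and take a rung $y_j$ within $O(\varepsilon)$ of $\bar y$. By (12), $q_j(\Lambda)>v_k(\Lambda)$ for small $c$.

If a Markov equilibrium had $g(y)\le\delta$ for all $y\le\Lambda$, this would contradict Lemma 3. So $g(y)>\delta$ for some $y\le\Lambda$. Placing the first update at this state shows that $\Pi\ge D(T-\Lambda,\delta)-c$. ∎

## VI. Properties

The condition in Theorem 3 takes a simple form when all horizons are considered.

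**Proposition 2.** *Let $f\in C^2[0,\infty)$ with $f'(0)>0$. If*
$$f(x)\le f'(0)\int_0^xe^{\gamma u}du\quad\text{for all }x>0,$$
*then case (a) of Theorem 3 holds for every $T$. Otherwise, case (b) holds for all sufficiently large $T$.*

*Proof.* We have $w(y+u)^2=w(u)^2+e^{2\gamma u}w(y)^2$. So $w(y+u)/w(y)>e^{\gamma u}$ for $u>0$, and this ratio tends to $e^{\gamma u}$ locally uniformly as $y\to\infty$. Both claims now follow from
$$\frac{\Psi(y,y+x)}{w(y)}=f'(0)\int_0^x\frac{w(y+u)}{w(y)}\,du-f(x).\qquad∎$$

Thus $f(x)=x+x^2$ leaves the source no market power on any horizon. In contrast, $f(x)=x+x^3$ preserves it in every Markov equilibrium on long horizons.

The linear case has a closed form.

**Proposition 3.** *For $f(x)=x$, the ladder is $z_k=2k\sqrt c$ and $y_k=k(k+1)\sqrt c$. If $T\in B_k$ with $k\ge1$, every equilibrium has profit*
$$\Pi=2k\sqrt c\,T-\frac{ck(2k^2+6k+7)}3+\frac{(y_k+2\sqrt c-T)_+^2}4 .\tag{17}$$
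*In particular, $\Pi\sim\frac43c^{1/4}T^{3/2}$ as $c\to0$.*

*Proof.* Here $G(a,b,z)=a(b-z)$, so $H(x,z)=(x-z)_+^2/4$ and $\Phi(z)=z+2\sqrt c$. The first two terms of (17) equal
$$q_k(T)=(T-y_k)z_k+4c\sum_{i=1}^{k-1}i(i+1)-kc .$$
Put $d=T-y_k$. By (2), the difference $v_k(T)-q_k(T)$ is the maximum of $(d+2\sqrt c-\beta)\beta-2\sqrt c\,d$ over $\beta\in[0,2\sqrt c]$. This maximum is $(2\sqrt c-d)_+^2/4$. Theorem 1 gives (17), and $k\sim T^{1/2}c^{-1/4}$ gives the limit. ∎

Finally, the collapse relies on future prices being independent of the destination's own purchases. The next observation adapts an idea from [11], [16].

**Proposition 4.** *Suppose instead that the source observes the destination's purchases and may make a take-it-or-leave-it offer at each of finitely many instants, paying $c$ per sale. If these instants contain a schedule that minimizes the sum of the AoI and operational costs, then some subgame-perfect equilibrium gives the source the entire maximal surplus.*

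*Proof.* Let a destination with AoI $x$ at time $t$ accept exactly the prices $p\le D(x,T-t)$. Let the source follow an optimal policy against this rule, with every offer priced at this threshold.

By backward induction, the destination's continuation cost always equals the cost of never buying again. Its rule is therefore optimal. Along any schedule, the threshold prices sum to $F(T)-\sum_kF(x_k)$. So the source's optimal profit is the maximal surplus. ∎

For linear $f$, the profit in Proposition 4 tends to $T^2/2$. It exceeds (17) by a factor of order $c^{-1/4}$.

## VII. Numerical Results

Table I evaluates (17) for $f(x)=x$ and the horizon $T=30$ used in [1]. With commitment, the source sells one update and earns $225-c$.

**Table I. Time-dependent pricing with a linear AoI cost.**

| $c$ | Updates without commitment | Profit without commitment | Profit with commitment |
|---|---|---|---|
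| $9$ | 2 | 198.0 | 216.0 |
| $10^{-2}$ | 16 | 63.2 | 225.0 |
| $10^{-4}$ | 54 | 21.3 | 225.0 |
| $10^{-6}$ | 172 | 6.9 | 225.0 |

Across these values, cheaper updates make the source worse off. The operational cost is what makes its promise to wait credible.

## VIII. Conclusions

Staleness alone does not protect a data seller from competing with itself. With a price-taking destination and a log-concave marginal AoI cost, market power survives cheap updates exactly when $I(f)<\infty$. For smooth costs with $f'(0)>0$, it can instead be sustained by sufficiently fast growth at large ages.

Two cases of Theorem 3 remain open: the borderline case in which $\Psi\ge0$ with equality at some $y<L$, and history-dependent equilibria in part (b). Other directions include mixed strategies, strictly convex operational costs, and markets in which an update may be sold to only some destinations.
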